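# Agony-Bounded Partitioning in the Absence of Influence

Claude

*Autonomous unpublished manuscript*

## Abstract

Bonchi, Gullo, Mishra and Ramazzotti separate the causal processes behind a database of propagation traces by partitioning it into the fewest groups of agony at most $\eta$. We ask how many groups this criterion finds when nobody influences anybody.

For $N$ independent random traces of fixed length $t\ge3$ on $n$ mutually connected users, we prove that the answer is, with high probability,
$$\Theta\Big(\min\Big\{\log\big(2+\tfrac{N}{n+\eta}\big),\ \log n,\ \varphi_t(n^2/\eta)\Big\}\Big).$$
Here $\varphi_t(x)=x^{\lfloor 2t/3\rfloor/2}$, with an extra logarithmic factor exactly when $t\equiv1\pmod 3$. We also find the order of the largest number of groups that any database of short traces can need, both for $n$ users and for social graphs with $m$ arcs. This extends the classical $\Theta(\log n)$ theorem on scrambling permutations from $\eta=0$ to every tolerance. Finally, for traces of unrestricted length, the number of pairwise contradictory hierarchies that fit in one group of fixed agony $\eta$ is $\Theta((\lfloor\eta/3\rfloor+1)^n)$.

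## 1 Introduction

Different topics spread through a social network along different routes, and pooling their traces can hide or reverse a causal relation. Bonchi et al. [4] therefore begin their causal analysis by solving *Agony-bounded Partitioning*: split the traces into as few groups as possible, so that the union of each group is nearly acyclic. Nearness is measured by *agony* [7] and controlled by a tolerance $\eta$. Each group is then read as one causal process.

To interpret such an output, one needs a baseline. Suppose that a huge database splits into a few nearly hierarchical groups. Would the same happen if its users acted in random order? In community detection, the corresponding question revealed that random graphs can have high modularity [6]. To our knowledge it has not been asked for Agony-bounded Partitioning. In this paper we answer it, up to constants that depend only on the trace length.

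**Challenges and contributions.** With $\eta=0$, a group is a set of traces that agree with one linear order. A positive tolerance can be spent in two competing ways. A group can allow all arcs inside a moderately small set of users, or all arcs touching a much smaller set. We show that an optimal partition is obtained by combining the two, and their balance produces the exponent $\lfloor2t/3\rfloor/2$. The lower bound must exclude every other use of the tolerance. When $t\equiv1\pmod3$, its proof exploits the fact that agony charges an arc for the number of levels it climbs.

Our contributions are as follows.

- We determine the number of groups needed by pure noise, for every database size and tolerance. For at least $n\log^3n$ traces, we also handle the size and connectivity constraints of [4] (Theorem 1).
- We determine the worst case over all databases of short traces, in terms of the number of users and in terms of the number of social arcs (Theorem 2).
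- We determine the largest factor by which a fixed tolerance can reduce the number of groups. It is bounded for $\eta\le2$ and exponential in $n$ from $\eta=3$ on (Theorem 3).

Sections 2 and 3 give background, and Section 4 states the results. Section 5 constructs the partitions and Section 6 proves them optimal. Section 7 treats random databases and Section 8 proves Theorem 3.

## 2 Related Work

Agony was introduced by Gupte et al. [7], and Tatti [18] gave faster algorithms and weighted variants. Letizia et al. [10] found a resolution limit for recovering the levels of one planted hierarchy. We study instead the number of hierarchies needed for many traces. Comparing observed activity with randomly timed activity is the idea behind the shuffle test of Anagnostopoulos et al. [1].

The closest mathematical work concerns zero tolerance. Spencer [15] showed that $\Theta(\log n)$ permutations of $n$ elements are necessary and sufficient to contain every sequence of $t\ge3$ distinct elements. The constants were improved by Füredi [5], Radhakrishnan [13], Tarui [17] and Yuster [19]. Yuster [20] also studied how many acyclic subgraphs cover all copies of a fixed DAG in a random digraph. For totally balanced DAGs other than rooted stars, this number jumps from at most one to $\Theta(\log n)$ as the exponent of the arc probability crosses a threshold.

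In all these results the covering graphs are acyclic. We allow them any amount of agony, and in our model of independent traces we describe the whole passage from $\Theta(1)$ to $\Theta(\log n)$. We do not improve the constants at $\eta=0$.

Several of our tools are borrowed. Lemma 1 is Spencer's random construction, and applying it to color classes is familiar from separation dimension [2]. Pairing early with late vertices of a transitive tournament appears in [20]. The random selection in Lemma 4 adapts the standard proof of Hansel's lemma [8, 14]. Section 8 encodes orders by their descents, as in the theory of $P$-partitions [16].

## 3 Preliminaries

**Input data.** A *social graph* is a loopless digraph on a set $V$ of $n$ users. A *trace* is a sequence of distinct users, listed by activation time. Its DAG consists of the social arcs that lead from an earlier to a later user of the trace. A *database* $\mathbb D$ is a finite multiset of traces.

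**Hierarchical structure.** A *ranking* is a map $r:V\to\mathbb Z$. An arc $(u,v)$ is *forward* if $r(u)<r(v)$, and its *cost* is $\max\{r(u)-r(v)+1,0\}$. The *agony* of a digraph is the minimum total cost over all rankings. We use three immediate facts.

- Deleting arcs does not increase agony.
- Under a constant ranking every arc costs $1$. Under a ranking with values in $[t]=\{1,\dots,t\}$, every arc costs at most $t$.
- A 2-cycle $u\leftrightarrow v$ costs $\max\{2,|r(u)-r(v)|+1\}$.

**Partitions and covers.** Let $\kappa_\eta(\mathbb D)$ be the least number of groups in a partition of $\mathbb D$ such that the union of the DAGs in each group has agony at most $\eta$. The problem in [4] also requires each group to have at most $K$ traces and a weakly connected union. We write $\mathrm{opt}_{K,\eta}(\mathbb D)$ for the optimum under all three constraints.

A *container* is a loopless digraph on $V$ of agony at most $\eta$. It *covers* a trace if it contains the DAG of that trace. Thus $\kappa_\eta(\mathbb D)$ is the least number of containers that cover $\mathbb D$. We identify a linear order with the container formed by its forward arcs.

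Logarithms are binary. Outside Theorem 3, the integer $t\ge3$ is fixed and all implicit constants depend only on $t$. "With high probability" (w.h.p.) means with probability tending to $1$ as $n\to\infty$, uniformly in the other parameters.

## 4 Problem statement

Our null model is a community whose members all follow one another, but act without regard to one another.

**Definition 1 (Noise).** The *noise database* $\mathbb D(n,N,t)$ consists of $N$ independent, uniformly random sequences of $t$ distinct users, on the complete social graph with $n$ users.

**Problem 1.** How many groups does the noise database need? How many can an arbitrary database need, and how many can the tolerance save?

For $x\ge1$ define
$$\varphi_t(x)=\begin{cases}x^{i}&t=3i,\\ x^{i}\log(2x)&t=3i+1,\\ x^{i+1/2}&t=3i+2,\end{cases}\qquad\qquad \psi_t(x)=\begin{cases}x\log(2x)&t=4,\\ x^{\lfloor (t-1)/2\rfloor}&t\ne4.\end{cases}$$
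When $\eta=0$, the terms $\varphi_t(n^2/\eta)$ and $\psi_t(m/\eta)$ are read as $\infty$.

**Theorem 1 (Noise).** *Let $N\ge1$, $0\le\eta\le n^2$, $\mathbb D=\mathbb D(n,N,t)$, and*
$$L=\min\Big\{\log\Big(2+\frac N{n+\eta}\Big),\ \log n,\ \varphi_t(n^2/\eta)\Big\}.$$
*Then w.h.p. $\kappa_\eta(\mathbb D)=\Theta(L)$. If $N\ge n\log^3n$, then w.h.p. $\mathrm{opt}_{K,\eta}(\mathbb D)=\Theta(N/K+L)$ for all $K\ge1$.*

Traces that follow $k$ true hierarchies need at most $k$ groups. By Theorem 1, for large $k$, noise needs no more than that unless $N\ge2^{\Omega(k)}(n+\eta)$. Hence the existence of a partition into $k$ groups is evidence of structure only when the number of traces per user is exponential in $k$.

**Theorem 2 (Worst case).** *Consider databases whose traces have at most $t$ users.*

1. *Over social graphs with $n\ge t$ users, and for $0\le\eta\le n^2$, the maximum of $\kappa_\eta$ is $\Theta(\min\{\log n,\varphi_t(n^2/\eta)\})$.*
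2. *Over social graphs with at most $m$ arcs, where $m\ge2$ and $0\le\eta\le m$, the maximum of $\kappa_\eta$ is $\Theta(\min\{\log m,\psi_t(m/\eta)\})$.*

So a large noise database is, up to constants, a worst database on $n$ users. Moreover, the tolerance does not change the order of the worst case until it is within a polylogarithmic factor of the number of arcs. For individual databases the picture is very different.

**Theorem 3 (Largest saving).** *Let $\eta\ge0$ be an integer, $\beta=\lfloor\eta/3\rfloor+1$, and $n\ge2\beta$. Every database on $n$ users, with traces of any length, satisfies*
$$\kappa_0(\mathbb D)\le(\eta+1)^{3\eta}\,\beta^{\,n}\,\kappa_\eta(\mathbb D).$$
*There is a database of $\beta^{\,n-2\beta+2}$ traces with $\kappa_\eta=1$ in which the union of any two traces contains a cycle.*

The real-data experiments of [4] use $\eta=5$. At that value, a set of $2^{n-2}$ pairwise contradictory traces can satisfy the agony constraint.

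## 5 Algorithms

The covers in this section are built without looking at the traces.

**Lemma 1.** *For $M\ge2$ there is a family $\mathcal F_M$ of $O(\log M)$ maps $[M]\to[t]$ such that every sequence of at most $t$ distinct elements of $[M]$ is made strictly increasing by some map in the family.*

*Proof.* A random map works for a given sequence with probability at least $t^{-t}$. There are at most $tM^t$ sequences. Take $\lfloor t^t\ln(tM^t)\rfloor+1$ independent maps and apply the union bound. ∎

Suppose that the users are colored with $M$ colors and no trace repeats a color. Each map in $\mathcal F_M$ then gives a ranking. Breaking ties by a fixed rule yields $O(\log M)$ linear orders that cover the database. In particular, $\kappa_0=O(\log n)$ always holds.

**Blocks and hubs.** To use fewer containers, we divide the users into *types* and gather the types into *blocks*. We use two kinds of digraph.

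- For a set $S$ of blocks, $\mathrm{Block}(S)$ contains the social arcs with both ends in those blocks.
- For a map $f$ from types to $[t]$ and a set $T$ of types, $\mathrm{Hub}(f,T)$ contains the social arcs that are forward under $f$ or have an end whose type is in $T$.

A type is *repeated* in a trace if at least two users of the trace have that type. If $T$ includes all repeated types, then the users with types outside $T$ have distinct types. Hence $\mathrm{Hub}(f,T)$ covers the trace for some map $f$ from Lemma 1.

> **Algorithm 1: Block-and-Hub Cover**
>
> **Input:** $n$, $t$, and a real tolerance $0<\eta\le n^2$.
>
> 1. Set $x=n^2/\eta$, $q=\lceil2t\sqrt x\rceil$, $M=q^2$, $s=\lfloor2t/3\rfloor$ and $h=t-s-1$.
> 2. If $M>n$, give each user its own type and return $\mathrm{Hub}(f,\emptyset)$ for all $f\in\mathcal F_n$.
> 3. Divide the users evenly into $M$ types, and the types into $q$ blocks of $q$ types each.
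> 4. Return all $\mathrm{Block}(S)$ with $|S|\le s$, and all $\mathrm{Hub}(f,T)$ with $f\in\mathcal F_M$ and $|T|\le h$.

**Lemma 2.** *Algorithm 1 returns $O(\varphi_t(x))$ digraphs that together cover every trace with at most $t$ users. Each has cost at most $\eta$ under a ranking with values in $[t]$.*

*Proof.* If $M>n$, the output consists of $O(\log n)=O(\log 2x)$ digraphs of cost zero, and Lemma 1 applies.

Otherwise each type has at most $2n/M$ users. A block digraph has at most $(2sn/q)^2\le\eta$ arcs. A hub digraph has at most $4hn^2/M$ non-forward arcs, whose total cost is at most $4htn^2/M\le\eta$.

A trace with at most $s$ distinct types is covered by a block digraph. A trace with at least $s+1$ distinct types has at most $t-s-1=h$ repeated types, so it is covered by a hub digraph.

The output has size $O(M^{s/2}+M^h\log M)$, where $M=O(x)$. For $t=3i,\ 3i+1,\ 3i+2$, the pair $(s/2,h)$ equals $(i,i-1),\ (i,i),\ (i+\frac12,i)$, respectively. This gives $O(\varphi_t(x))$. ∎

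This proves the upper bound in Theorem 2(1).

**Sparse social graphs.** When the tolerance is compared with the number of arcs, users of high degree need separate treatment.

*Proof of the upper bound in Theorem 2(2).* At most $2m$ users are incident to an arc, so Lemma 1 gives $O(\log m)$. For $\eta>0$ put
$$x=m/\eta,\qquad q=\lceil2t\sqrt x\rceil,\qquad M=q^2,\qquad h=\lfloor(t-1)/2\rfloor.$$
If $m<100M^7$, then $\log m=O(\psi_t(x))$ and we are done. Assume $m\ge100M^7$.

Call a user *heavy* if its total degree exceeds $\Delta=m/(5M^3)$, and *light* otherwise. There are at most $10M^3$ heavy users, and they span at most $100M^6\le m/M$ arcs. Give each heavy user its own type. Give each light user an independent uniform type in $[q]^2$, whose first coordinate is its block.

For each light type, count the arcs with an end of that type. This count has mean at most $2m/M$. For each ordered pair of blocks, count the arcs from the first to the second. This count has mean at most $m/M$.

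Each count has variance at most $2m\Delta$, since arcs without a common light end contribute independently. By Chebyshev's inequality, the probability that any of the $2M$ counts exceeds its mean by $m/M$ is at most $4\Delta M^3/m<1$. Fix an assignment for which none does.

Add all social arcs between heavy users to every hub digraph. A block digraph on at most $2h$ blocks has cost at most $2t^2m/M$. A hub digraph in which $T$ consists of at most $h$ light types has cost at most $t(3h+1)m/M$. Both are containers, because $m/M\le\eta/(4t^2)$. We take:

- (a) all block containers on at most $2h$ blocks;
- (b) all hub containers with $|T|\le h-1$ and $f$ from Lemma 1;
- (c) all hub containers with $|T|=h$, where $f$ is one of the two two-level rankings that separate heavy from light users.

There are $O(M^h+M^{h-1}\log M)=O(x^h)$ of these.

Repeated types are light, and a trace has at most $h+1$ of them. If it has at most $h-1$, then (b) covers it. If it has $h+1$, these account for all its users, and (a) covers it.

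If it has exactly $h$, then at most two of its users have unrepeated types. Family (c) covers it unless there are two such users and both are light. In that case $t=2h+2$, and the trace consists of light users of $h+2$ types. So (a) covers it when $h\ge2$.

Only $t=4$ remains. There we allow $|T|=1$ in (b), for a total of $O(x\log2x)$ containers. ∎

## 6 Lower bounds

We first find a small cyclic configuration that the containers often miss. We then open its cycles to obtain many missed traces.

Fix containers $H_1,\dots,H_k$, and rankings $r_1,\dots,r_k$ under which their costs are at most $\eta$. A *pattern* is a loopless digraph $F$ in which each vertex has a nonempty *domain* of users. The domain is $V$ unless stated otherwise. A *placement* maps each vertex into its domain, and need not be injective. A container covers a placement if it contains the image of every arc. Let $u(F)$ be the fraction of placements that no container covers.

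To *split* a vertex $v$, replace it by a source $v^+$ with the out-arcs of $v$ and a sink $v^-$ with the in-arcs of $v$. Both keep the domain of $v$.

**Lemma 3 (Splitting).** *If $F'$ arises from $F$ by splitting $h$ vertices, then $u(F')\ge(2^{-k}u(F))^{2^h}$.*

*Proof.* First split one vertex $v$, and fix a placement $z$ of the other vertices. Let $U_z$ be the set of users $a$ such that $z$, extended by $v\mapsto a$, is uncovered. The *profile* of $a$ is the set of indices $j$ for which $H_j$ contains the images of all out-arcs of $v$ under this extension.

Suppose that $a,a'\in U_z$ have the same profile. Then $z$, extended by $v^+\mapsto a$ and $v^-\mapsto a'$, is uncovered. Indeed, the index of a container covering it would lie in the profile of $a$, and hence in that of $a'$. That container would then cover $z$ extended by $v\mapsto a'$.

There are at most $2^k$ profiles, so by Cauchy–Schwarz there are at least $2^{-k}|U_z|^2$ such ordered pairs. Averaging over $z$ and using convexity gives $2^{-k}u(F')\ge(2^{-k}u(F))^2$. Iterating proves the lemma. ∎

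We build patterns from three pieces, each with some marked vertices.

| Piece | Arcs | Marked | Vertices after splitting |
|---|---|---|---|
| $P_3$ | $a\leftrightarrow b$ | $a$ | 3 |
| $P_4$ | $a\leftrightarrow b,\ a\leftrightarrow b',\ b\to b'$ | $a$ | 4 |
| $P_5$ | $a\leftrightarrow a',\ a\leftrightarrow b,\ a'\leftrightarrow b$ | $a,a'$ | 5 |

Write $t=3i+p$ with $p\in\{0,1,2\}$. Let $F_t$ be the disjoint union of $P_{3+p}$ and $i-1$ copies of $P_3$. Splitting its marked vertices gives an acyclic pattern on $t$ vertices.

**Lemma 4.** *There is a constant $c>0$ such that $1\le k\le c\,\varphi_t(n^2/\eta)$ implies $u(F_t)\ge2^{-8k}$.*

*Proof.* Put $\varepsilon=\eta/n^2\le1$. Every 2-cycle costs at least $2$, so each container has at most $\varepsilon n^2$ ordered pairs joined in both directions.

We use the Loomis–Whitney inequality [11] in the following form. If three relations on $V$ each have density at most $\varepsilon$, then at most an $\varepsilon^{3/2}$ fraction of the triples in $V^3$ have their three pairs in the respective relations.

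A single container therefore covers at most an $\varepsilon^i$ fraction of the placements of $F_{3i}$, and at most an $\varepsilon^{i+1/2}$ fraction of those of $F_{3i+2}$. In both cases $c\le1/2$ gives $u(F_t)\ge1/2$.

Now let $t=3i+1$ and $\lambda=k\varepsilon^i$. Choose a uniform placement, and write $a,b,b'$ also for the images of the vertices of $P_4$. Let $J$ be the set of indices of the containers that cover all $i-1$ copies of $P_3$. Then $J$ is independent of $(a,b,b')$, and $\Pr[j\in J]\le\varepsilon^{i-1}$.

For a user $v$ define
$$J_v=\{j\in J: a\leftrightarrow v\text{ in }H_j\},\qquad w(v)=\sum_{j\in J_v}\big(|r_j(v)-r_j(a)|+1\big).$$
Each summand is at most the cost of the corresponding 2-cycle, and each 2-cycle arises from two ordered pairs. Hence
$$\mathbb E\,w(b)\le k\,\varepsilon^{i-1}\cdot2\varepsilon=2\lambda.$$

Call users $v,v'$ *aligned* if $r_j(v)=r_j(v')$ for all $j\in J_v\cap J_{v'}$. To find aligned pairs, draw independent integers $\ell_1,\dots,\ell_k$ with
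$$\Pr[\ell_j=\ell]=\tfrac13\,2^{-|\ell|}\ge3^{-(|\ell|+1)}.$$
Let $S$ be the set of users $v$ with $r_j(v)-r_j(a)=\ell_j$ for every $j\in J_v$. Any two members of $S$ are aligned. Given $J$ and $a$, a user $v$ lies in $S$ with probability at least $3^{-w(v)}$. Since $S$ is independent of $(b,b')$, two applications of Jensen's inequality give
$$\Pr[b,b'\text{ aligned}]\ \ge\ \mathbb E\big[(|S|/n)^2\big]\ \ge\ \big(\mathbb E\,3^{-w(b)}\big)^2\ \ge\ 81^{-\lambda}.$$

Suppose that $b,b'$ are aligned and $H_j$ covers the placement. Then $j\in J_b\cap J_{b'}$, so $(b,b')$ is an arc of $H_j$ between users of equal rank. There are at most $\varepsilon n^2$ such arcs. By Loomis–Whitney, this event has probability at most $\varepsilon^{i-1}\varepsilon^{3/2}$ for each $j$. Therefore
$$u(F_t)\ge81^{-\lambda}-\lambda\sqrt\varepsilon .$$

If $\varepsilon=0$ we are done. Otherwise $\lambda\le c\log(2/\varepsilon)$, which implies $2\lambda\,81^\lambda\le\varepsilon^{-1/2}$ when $c$ is small. As $\lambda\le k$, we obtain $u(F_t)\ge\frac12\,81^{-k}\ge2^{-8k}$. ∎

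**Lemma 5.** *There are constants $c,A>0$ with the following property. If $1\le k\le c\min\{\log n,\varphi_t(n^2/\eta)\}$, then any $k$ containers miss at least a $2^{-Ak}$ fraction of the $t$-user traces on the complete social graph.*

*Proof.* Split the marked vertices of $F_t$. By Lemmas 3 and 4, at least a $2^{-9\cdot2^tk}$ fraction of the placements of the resulting acyclic pattern are uncovered. The non-injective placements form a fraction of at most $t^2/n$. For small $c$ this is at most half of the previous bound, because $n\ge2^{k/c}$.

Read each uncovered injective placement along a fixed topological order of the pattern. This gives distinct traces, and the DAG of each contains the image of the pattern. These traces are uncovered, so we may take $A=9\cdot2^t+1$. ∎

*Proof of the lower bounds in Theorem 2.* For part 1, apply Lemma 5 to the database of all $t$-user traces. If no $k\ge1$ meets its hypothesis, the bound $\kappa_\eta\ge1$ suffices.

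For part 2 with $t=4$, apply part 1 with $n=\lfloor\sqrt m\rfloor$. If $n<4$ or $\eta>n^2$, the claimed bound is constant and there is nothing to prove.

For $t\ne4$, let the social graph be a star with center $z$ and $n'=\lfloor m/2\rfloor$ leaves, each joined to $z$ in both directions. Take as pattern a star of $h=\lfloor(t-1)/2\rfloor$ 2-cycles. Its center has domain $\{z\}$, and its other vertices range over the leaves.

A container covers at most an $(\eta/(2n'))^h$ fraction of the placements. So $u\ge1/2$ whenever $1\le k\le c\min\{\log m,(m/\eta)^h\}$ and $c$ is small. Split the $h$ outer vertices. By Lemma 3 the uncovered fraction is now at least $2^{-(k+1)2^h}$, which exceeds $t^2/n'$ for small $c$. Hence some injective placement is uncovered. Listing its sources, then $z$, then its sinks gives an uncovered trace with $2h+1\le t$ users. ∎

## 7 Random databases

We now prove Theorem 1.

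### 7.1 Noise needs $\Omega(L)$ groups

We use the double-sampling bound for $\varepsilon$-nets [3, 9]. Let $\mathcal R$ be a family of events in a finite probability space, each of probability at least $\rho$. Suppose that $\mathcal R$ cuts at most $\Pi$ distinct subsets out of any $2N$ points, and that $N\ge8/\rho$. Then the probability that $N$ independent samples avoid some member of $\mathcal R$ is at most $2\Pi\,2^{-\rho N/2}$.

Put $W=n+\eta$, $d=N/W$ and $k=\lfloor cL\rfloor$, for a small constant $c$. We may assume $k\ge1$. Then $d$ exceeds any prescribed constant, provided $c$ is small enough.

We may enlarge each container to include all forward arcs of its ranking. Let $\mathcal R$ consist of the sets of traces missed by $k$ such containers. By Lemma 5, each member has probability at least $2^{-Ak}\ge d^{-1/2}=:\rho$. Also $N\ge8/\rho$.

Any $2N$ traces use a set $E$ of at most $t^2N$ arcs. We count the possible intersections of a container with $E$.

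An acyclic orientation of a graph is determined by its in-degrees, as one sees by repeatedly removing sources. So there are at most $\prod_v(1+\deg v)$ acyclic orientations [12]. For the undirected graph underlying $E$, this is at most
$$(1+2t^2N/n)^n\le(1+2t^2d)^W.$$
The forward arcs of a ranking within $E$ are determined by two such orientations, obtained by breaking ties in opposite ways. The non-forward arcs within $E$ number at most $\eta\le W$, which leaves at most $(et^2d)^W$ choices for them.

Hence $\Pi\le(3t^2d)^{3Wk}$. Since $k\le c\log(2+d)$ and $d$ is large,
$$\Pr[\kappa_\eta(\mathbb D)\le k]\le2\cdot2^{\,W(3k\log(3t^2d)-\sqrt d/2)}\le2^{1-n}.$$

### 7.2 Noise needs $O(L)$ groups

We use three covers.

**Cover I.** Join two users if they occur in a common trace. This graph is the union of $\binom t2$ multigraphs, one for each pair of positions, and each has $N$ independent uniform edges. Let $\Delta=\lceil3+e^2N/n\rceil$. In one such multigraph, the probability that some set of $p$ users spans at least $\Delta p$ edges is at most
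$$\sum_{p=1}^n\binom np\binom N{\Delta p}\Big(\frac pn\Big)^{2\Delta p}\le\sum_{p=1}^n\Big(\frac p{en}\Big)^{(\Delta-1)p}=O(n^{-2}).$$
So w.h.p. every subgraph of the union has a vertex of degree less than $t^2\Delta$, and the chromatic number is at most $\min\{n,t^2\Delta\}$.

Choose an optimal coloring by a fixed rule and apply Lemma 1. This covers $\mathbb D$ with $O(\min\{\log n,\log(2+N/n)\})$ linear orders. These orders depend only on the user sets of the traces.

If $\eta<2t^3n$, this number is already $O(L)$, because $n+\eta=O(n)$ and $\varphi_t(n^2/\eta)=\Omega(n)$. For the other two covers, assume $\eta\ge2t^3n$.

**Cover II.** A random linear order covers a given trace with probability $1/t!$. By averaging, there are $O(\log(2+N/\eta))$ fixed orders that miss at most an $\eta/(4t^2N)$ fraction of all $t$-user traces. By the Chernoff bound, w.h.p. they miss at most $\eta/(2t^2)$ traces of $\mathbb D$. The union of these has at most $\eta/2$ arcs, and we take it as one more container.

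**Cover III.** Run Algorithm 1 with tolerance $\eta/2$. This gives $O(\varphi_t(n^2/\eta))$ containers.

The best of the three bounds is $O(L)$. Together with Section 7.1, this proves the first assertion of Theorem 1.

### 7.3 Size and connectivity

Clearly $\mathrm{opt}_{K,\eta}\ge\max\{N/K,\kappa_\eta\}$. For the upper bound, let $N\ge n\log^3n$ and take the cover with the best bound. It has $O(L)=O(\log n)$ containers, each of one of two kinds:

- (i) a linear order that depends at most on the user sets of the traces;
- (ii) a digraph of cost at most $\eta/2$ under a ranking with values in $[t]$, where $\eta\ge2t^3n$.

**Making the groups connected.** Divide the traces in advance into $\Theta(\log n)$ batches of size $\Omega(n\log^2n)$, enough to give each container its own batch.

For a container of kind (i), keep the traces of its batch that it covers. Given all user sets, each trace is kept independently with probability exactly $1/t!$. The user sets of the kept traces are therefore still independent and uniform. For a container of kind (ii), keep the whole batch.

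In either case, $\Omega(n\log^2n)$ traces are kept with probability $1-n^{-\omega(1)}$. Choosing a random pair from each gives that many independent uniform edges. By a union bound over cuts, these connect $V$ with probability $1-n^{-\omega(1)}$.

So w.h.p. every container has a *backbone*: fewer than $n$ kept traces whose union connects $V$. A container of kind (i) already covers its backbone. A container of kind (ii) can absorb its backbone at an extra cost of at most $t^3n\le\eta/2$.

Assign each backbone to its container, and every other trace to any container that covers it. We obtain $O(L)$ connected groups of agony at most $\eta$.

**Making the groups small.** In each group, join two traces if they share a user, and take a depth-first search tree of this connected graph. The children of a node are pairwise nonadjacent. They are thus disjoint traces that all meet their parent, so there are at most $t$ of them.

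While the tree has more than $K$ nodes, take a deepest node whose subtree has more than $K$ nodes. One of its child subtrees has between $K/t$ and $K$ nodes. Remove that subtree and make it a group.

All resulting groups are connected, have at most $K$ traces, and have agony at most $\eta$. There are at most $tN/K+O(L)$ of them. This completes the proof of Theorem 1. ∎

## 8 Hierarchies inside one group

*Proof of Theorem 3.* Let $H$ have cost at most $\eta$ under a ranking $r$. For the upper bound, it suffices to find $(\eta+1)^{3\eta}\beta^n$ linear orders such that every acyclic subgraph of $H$ is contained in one of them. Let $B$ be the set of non-forward arcs and $X$ the set of their ends. Then $|B|\le\eta$ and $|X|\le2\eta$.

**Breaking ties.** We refine $r$ to a linear order $\prec$. Say that an arc $(u,w)$ *jumps* a user $v$ if $w\prec v\prec u$. Fix a rank $\ell$ and count three kinds of arc:

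- $g_0$ arcs from a rank greater than $\ell$ to a rank less than $\ell$;
- $g_1$ arcs from a rank greater than $\ell$ to rank $\ell$;
- $g_2$ arcs from rank $\ell$ to a rank less than $\ell$.

Their costs give $3g_0+2g_1+2g_2\le\eta$. If the users of $X$ come first within rank $\ell$, every other user of that rank is jumped by $g_0+g_1$ arcs. If they come last, it is jumped by $g_0+g_2$ arcs. The smaller of these numbers is at most $g_0+(g_1+g_2)/2\le\eta/3$. Make the better choice at every rank. Then each $v\notin X$ is jumped by at most $\beta-1$ arcs.

**Counting orders.** Given an acyclic subgraph $D$ of $H$, list all users by repeatedly choosing the $\prec$-least unlisted user with no unlisted in-neighbor in $D$. The resulting linear order $\sigma$ contains $D$.

Suppose that $u$ is immediately followed in $\sigma$ by some $w\prec u$. Then $w$ became available only when $u$ was listed, so $(u,w)$ is an arc of $D$. This arc lies in $B$. The descents $(u_1,w_1),\dots,(u_p,w_p)$ of $\sigma$ thus form a sequence of distinct arcs of $B$. There are at most $(\eta+1)^\eta$ such sequences.

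Fix one that occurs, and put $w_0=-\infty$ and $u_{p+1}=+\infty$. The order $\sigma$ consists of $p+1$ increasing runs, and it is determined by the run to which each user belongs. A user in $X$ has at most $\eta+1$ choices.

A user $v\notin X$ can belong to run $j\in\{0,\dots,p\}$ only if $w_j\prec v\prec u_{j+1}$. The walk $w_0,u_1,w_1,\dots,w_p,u_{p+1}$ passes $v$ upward exactly once more than it passes $v$ downward. Each downward passage is a distinct arc that jumps $v$. So $v$ has at most $\beta$ choices, and the upper bound follows.

**The matching database.** Take users $y_j,z_j$ for $1\le j<\beta$, and a set $U$ of $n-2\beta+2$ further users. The social arcs are $v\to y_j$, $y_j\to z_j$ and $z_j\to v$, for all $j$ and all $v\in U$. Give rank $0$ to each $z_j$, rank $1$ to $U$, and rank $2$ to each $y_j$. The whole social graph then costs $3(\beta-1)\le\eta$.

For every map $g:U\to\{0,\dots,\beta-1\}$, take the trace
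$$g^{-1}(0),\ y_1,z_1,\ g^{-1}(1),\ y_2,z_2,\ \dots,\ g^{-1}(\beta-1),$$
with each set listed in any order. For two distinct maps $g,g'$ we may assume that $g(v)<j\le g'(v)$ for some $v$ and $j$. The first trace contains $v\to y_j\to z_j$ and the second contains $z_j\to v$. Their union contains a cycle. ∎

## 9 Conclusions

We determined how many groups Agony-bounded Partitioning needs when there is no influence to find. For short traces, the number forced by agony grows at most logarithmically with the number of traces per user. A reported number of causal processes should be compared with this baseline. We also determined the worst case at every tolerance, and showed that a tolerance of three already lets one group hold exponentially many contradictory hierarchies.

The constants in Theorems 1 and 2 grow quickly with $t$, and some growth is unavoidable, since covering all traces at $\eta=0$ takes at least $t!$ groups. The theorems are therefore scaling laws and do not give numerical thresholds for particular datasets. Finding the sharp dependence on $t$, and the noise baseline for a prescribed sparse social graph, remain open.
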